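# Autonomous Flows Suffice at All Times: A Kolmogorov–Arnold Theorem for Flow-Based Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow-based generative model learns an entire trajectory from noise to data, and it does so with a time-dependent vector field. Boundedly many autonomous flows are known to reproduce the endpoint of such a trajectory. We show that they reproduce the whole trajectory, exactly and without lifting to a higher dimension. For $d\ge2$, every continuous path $(F_t)_{t\in\mathbb R}$ of $C^2$-diffeomorphisms, supported in a compact subset of $(0,1)^d$ and with $F_0=\mathrm{id}$, satisfies
$$F_t=\varphi_1^t\circ\cdots\circ\varphi_K^t\qquad\text{for all }t\in\mathbb R,$$
where the $\varphi_j$ are continuous one-parameter groups and $K$ is an absolute constant. An analogous formula holds for families with several parameters, so a conditioning variable need only enter through the running times of autonomous flows. The proof rests on a Kolmogorov–Arnold theorem for diffeomorphism-valued maps, in which composition replaces addition.

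We also prove that, for $d\neq4$, ten autonomous ReLU neural ODEs approximate every continuous isotopy supported in the cube, uniformly in space and time. Conversely, superpositions of two flows are nowhere dense, and no finite number of smooth flows suffices for exact representation.

**Keywords:** Autonomous Flows; Neural ODEs; Time Conditioning; Kolmogorov–Arnold Theorem; Universal Approximation; Homeomorphism Groups.

**MSC (2020):** 26B40, 37C10, 41A30, 57S05, 58D05.

## 1 Introduction

Diffusion and flow-matching models (Song et al., 2021; Lipman et al., 2023) are trained to reproduce every intermediate stage between noise and data. For this purpose the network is told the current time, and often a conditioning variable as well. Whether such conditioning is needed has been examined empirically (Sun et al., 2025). We study it as a representation problem in a group of homeomorphisms.

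A *generative trajectory* transforms a noise variable $Z$ in $\mathbb R^d$ into a process
$$X_t=F_t(Z),\qquad F_0=\mathrm{id},\tag{1}$$
where each $F_t$ is a homeomorphism supported in $[0,1]^d$. Typically $F_t$ is the solution map of a non-autonomous equation $\dot x=V(t,x)$. We compare trajectories uniformly in $t$ and $x$, so our guarantees hold for every sample path and every law of $Z$.

A single autonomous flow is very restrictive, even if one only asks for the map $F_1$ (Palis, 1974; Bonomo and Varandas, 2020; Liu et al., 2026). Rouhvarzi and Kratsios (2025) showed that incremental generation removes this obstruction. Using the work of Burago et al. (2008), they proved that every map in the identity component of the compactly supported diffeomorphism group of the open cube is a composition of at most $K_d$ time-one maps of autonomous flows. They deduced that boundedly many ReLU neural ODEs are universal for $d\ge5$. A Hamiltonian counterpart of the factorization is due to Brandenbursky and Kędra (2016).

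These results concern one map at a time. If they are applied to each $F_t$, the vector fields change with $t$, and the time dependence returns. The available guarantees for whole trajectories keep $t$ as an input of the network (Li et al., 2024). One can also store time in an additional coordinate, as augmented models allow (Dupont et al., 2019), but then the generator acts on a larger space.

**Superpositions of Flows** We consider the model obtained by running every block of an incremental generator for the same time $t$:
$$t\longmapsto\varphi_1^t\circ\cdots\circ\varphi_K^t.\tag{2}$$
We call (2) a *superposition* of $K$ flows. It acts on the original state space, and none of its blocks depends on time.

There is good reason to expect (2) to be rigid. In a finite-dimensional Lie group, a product of one-parameter subgroups is real-analytic in $t$, so it cannot pause and then move again. The product formula of Wei and Norman (1964) accordingly needs nonlinear running times. Moreover, a trajectory is a function of $d+1$ variables, whereas $K$ vector fields are functions of $d$ variables.

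> **Question 1**
>
> *Can a bounded number of autonomous flows reproduce an arbitrary generative trajectory at all times at once?*

### 1.1 Main Contributions

Our negative results describe what cannot be done. Superpositions of two flows are nowhere dense among trajectories (Theorem 1). Some smooth trajectories are not superpositions of any finite number of smooth flows (Proposition 2).

Our main result (Theorem 3) answers Question 1 affirmatively, with zero error. In every dimension $d\ge2$, every trajectory of $C^2$-diffeomorphisms with compact support in the open cube is a superposition of $K$ continuous flows. The identity holds for all real times, and $K$ depends neither on the trajectory nor on the dimension. Theorem 4 extends this to any number of parameters. We are not aware of an earlier bound on $K$ in (2), even for approximation.

Our last main result (Theorem 5) concerns neural networks. Ten ReLU neural ODEs approximate every trajectory whose individual maps are uniform limits of diffeomorphisms. This condition is necessary, and it is automatic when $d\ne4$.

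The outcome parallels Hilbert's thirteenth problem. Counting Taylor coefficients rules out smooth superpositions (Hilbert, 1902), yet continuous ones exist (Kolmogorov, 1957; Arnold, 1957). Versions of the Kolmogorov–Arnold theorem with values in finite-dimensional Lie groups were recently studied by Dzhenzher (2026). We need values in a diffeomorphism group, where composition loses derivatives, and inner functions that are themselves built from flows running at constant speed.

We borrow Kolmogorov's covering and iteration, the Baire category method of Kahane (1975), and the infinite repetition trick of Anderson (1958) and Mather (1971). We handle the loss of derivatives by interpolation, as in Nash–Moser schemes.

### 1.2 Secondary Contributions

Section 4 gives an exact one-step splitting of non-autonomous and conditional ODEs, the exact generation of paths of probability densities, and a version on manifolds.

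## 2 Preliminaries

### 2.1 Background

#### 2.1.1 Flows, Isotopies and Smoothability

A homeomorphism of $\mathbb R^d$ is **supported** in a set if it is the identity outside that set. For compact $S$, the homeomorphisms supported in $S$ form a topological group $\mathcal H(S)$ under the uniform distance $d_\infty$. The $C^2$-diffeomorphisms supported in $S$ form a topological group $\mathrm{Diff}^2(S)$ under the $C^2$ topology.

A **flow** is a continuous homomorphism $t\mapsto\varphi^t$ from $\mathbb R$ to some $\mathcal H(S)$. Thus all flows in this paper are autonomous. An **isotopy** is a continuous map $F:[0,1]\to\mathcal H([0,1]^d)$ with $F_0=\mathrm{id}$. Isotopies form a metric space $\mathcal I_d$ under $\sup_t d_\infty(F_t,G_t)$.

A homeomorphism is **smoothable** if it is a uniform limit of $C^\infty$-diffeomorphisms supported in a common compact set. A flow is **smoothable** if it is a limit, uniformly in $x$ and locally uniformly in $t$, of flows of $C^\infty$ vector fields supported in a common compact set.

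The following result is used only for the last assertion of Theorem 5.

> **Smoothing theorem** (Munkres, 1960, for $d\le3$; Müller, 2014, Theorem 1, for $d\ge5$). If $d\neq4$, every homeomorphism of the sphere $S^d$ that is isotopic to the identity is a uniform limit of diffeomorphisms.

#### 2.1.2 From Neural ODEs to Superpositions

A **ReLU flow** is the flow of $\dot x=\Phi(x)$, where $\Phi:\mathbb R^d\to\mathbb R^d$ is a ReLU multilayer perceptron vanishing outside $[0,1]^d$. Every continuous piecewise affine map with finitely many pieces is such a perceptron (Arora et al., 2018, Theorem 2.1). Mollification and Grönwall's inequality show that ReLU flows are smoothable.

Evaluating a superposition of ReLU flows at $t=1$ gives an incremental generator in the sense of Rouhvarzi and Kratsios (2025).

### 2.2 Notation

- We write $Q=(0,1)^d$, $\mathbb T=\mathbb R/\mathbb Z$ and $[n]=\{1,\dots,n\}$.
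- Juxtaposition denotes composition, and $\prod_{j=1}^n g_j=g_1\cdots g_n$.
- For a map $v$, let $|v|_j=\sup\|D^jv\|$. For a family of maps, the supremum also runs over all indices and parameters.
- A **cell** is the image of $[0,1]^d$ under a $C^\infty$-diffeomorphism of $\mathbb R^d$. A **null family** is a finite or countable family of pairwise disjoint cells in a bounded set, whose diameters tend to zero if the family is infinite.
- If the maps $g_i$ are supported in the respective cells of a null family, then $\bigsqcup_i g_i$ equals $g_i$ on the $i$th cell and the identity elsewhere.

## 3 Main Results

### 3.1 Negative Results: Two Flows Are Too Few and Smooth Flows Are Too Rigid

The first obstruction assumes only that the flows are continuous. It therefore applies to every architecture.

**Theorem 1 (Two Flows Are Not Universal)** *Let $d\ge1$. The superpositions of at most two flows form a nowhere dense subset of $\mathcal I_d$.*

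The second obstruction shows that an exact theorem must give up some regularity of the flows.

**Proposition 2 (No Exact Smooth Superposition)** *Let $d\ge1$. There is an isotopy, jointly $C^\infty$ in $(t,x)$ and supported in a compact subset of $Q$, which is not a superposition of any finite number of flows of $C^\infty$ vector fields.*

### 3.2 Positive Results: Boundedly Many Flows Suffice at All Times

#### 3.2.1 Exact Representation

**Theorem 3 (Kolmogorov–Arnold Theorem for Flows)** *Let $d\ge2$, let $S\subset Q$ be compact, and let $F:\mathbb R\to\mathrm{Diff}^2(S)$ be continuous with $F_0=\mathrm{id}$. There are $K=2648$ smoothable flows, compactly supported in $Q$, such that*
$$F_t=\varphi_1^t\circ\cdots\circ\varphi_K^t\qquad\text{for every }t\in\mathbb R.$$
*If the identity is only required for $t\in[0,1]$, then $K=560$ suffices.*

No differentiability in $t$ and no growth condition is assumed. We have not optimized the constants. Theorem 3 is the case $k=1$ of the next result.

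**Theorem 4 (Several Parameters)** *For each $k\ge1$ there are an integer $K$ and indices $i_1,\dots,i_K\in[k]$, depending only on $k$, with the following property. Let $d\ge2$, let $S\subset Q$ be compact, and let $F:\mathbb R^k\to\mathrm{Diff}^2(S)$ be continuous with $F_0=\mathrm{id}$. There are smoothable flows, compactly supported in $Q$, such that*
$$F_t=\varphi_1^{t_{i_1}}\circ\cdots\circ\varphi_K^{t_{i_K}}\qquad\text{for every }t\in\mathbb R^k.\tag{3}$$
*With $[0,1]^k$ in place of $\mathbb R^k$, one can take $K=56k(k+1)(2k+3)$.*

The proof has two stages. Near the identity, a few flows encode the parameters in one spatial coordinate. A fixed homeomorphism reads that coordinate and moves the others, and the encoding is then undone. Our diffeomorphism-valued Kolmogorov–Arnold theorem (Lemma 12) makes a bounded product of such steps exact.

In particular, this first stage lets us run a slow flow along an arbitrary bounded periodic schedule. The second stage stores short pieces of the trajectory in disjoint cells and uses such schedules to select the correct piece.

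#### 3.2.2 Universal Approximation of Trajectories

Approximation requires far fewer flows and no differentiability of the target.

**Theorem 5 (Ten Neural ODEs Are Universal at All Times)** *Let $d\ge1$ and $F\in\mathcal I_d$. The following are equivalent.*

*(i) Each $F_t$ is smoothable.*

*(ii) For every $\varepsilon>0$ there are ReLU flows $\Psi_1,\dots,\Psi_{10}$ such that*
$$\sup_{t\in[0,1]}d_\infty\big(F_t,\ \Psi_1^t\circ\cdots\circ\Psi_{10}^t\big)\le\varepsilon.$$

*If $d\ne4$, both hold for every $F\in\mathcal I_d$.*

By Theorems 1 and 5, when $d\ne4$ the least number of neural ODEs that is universal for trajectories lies between three and ten.

## 4 Implications: Conditioning Through Running Times

### 4.1 Exact Splitting of Non-Autonomous and Conditional ODEs

Splitting methods approximate a solution by composing autonomous flows over many short time steps. With suitable flows, one step of arbitrary length is exact.

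**Corollary 6** *Let $d\ge2$ and let $S\subset Q$ be compact. Let $V(s,c,x)$ be a vector field depending on a time $s\in\mathbb R$ and a condition $c\in\mathbb R^{k-1}$. Suppose that $V$ vanishes for $x\notin S$ and that $V$, $D_xV$ and $D_x^2V$ are continuous.*

*Then the solution map $F_{(s,c)}$ of $\dot x=V(s,c,x)$ from time $0$ to time $s$ has the form (3) with $t=(s,c)$. On each compact set of parameters, it is a uniform limit of products (3) of $K$ ReLU flows.*

### 4.2 Exact Generation of Probability Paths

**Corollary 7** *Let $d\ge2$. Let $(\rho_t)_{t\in\mathbb R}$ be positive probability densities on $[0,1]^d$, jointly smooth in $(t,x)$ and equal to $\rho_0$ outside a fixed compact subset of $Q$. There are $K=2648$ flows such that, if $Z$ has density $\rho_0$, then $\varphi_1^t\cdots\varphi_K^t(Z)$ has density $\rho_t$ for every $t$.*

### 4.3 Trajectories on Manifolds

**Corollary 8** *Let $M$ be a closed smooth manifold of dimension at least two. Every continuous path $F:[0,1]\to\mathrm{Diff}^2(M)$ with $F_0=\mathrm{id}$ is a superposition of finitely many continuous flows on $M$.*

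Here the number of flows may depend on the path.

## 5 Conclusion

A bounded number of autonomous flows can carry the entire time dependence of a generative model, exactly and on the original state space. Ten ReLU flows do so approximately, and two cannot.

Our results are representation theorems and give no bounds on network size. We leave open the optimal numbers of flows, exact representation of merely continuous isotopies, and whether Lipschitz vector fields suffice for exact representation of smooth isotopies on $[0,1]$.

## Appendix A. Proofs of the Negative Results

**Proof of Theorem 1:** Let $F\in\mathcal I_d$ and let $r,\delta>0$ be small. Put the origin at the centre of the cube, use $r$ as the unit of length, and write $B_a$ for the closed ball of radius $a$ about the origin.

Choose a continuous path of diffeomorphisms $(G_t)_{t\in[0,6\delta]}$, supported in $B_{20}$, such that:

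- $G_t=\mathrm{id}$ for $t\in[0,\delta]\cup\{4\delta,6\delta\}$;
- $G_t=f$ for $t\in[2\delta,3\delta]$, where $f(B_4)\subset B_1$ and $\|f(x)\|\ge8$ whenever $\|x\|\ge5$;
- $G_{5\delta}(B_5)\cap B_8=\varnothing$.

A radial map serves for $f$, and a cut-off translation serves for $G_{5\delta}$. For $t\ge6\delta$, set $G_t=F_{(t-6\delta)/(1-6\delta)}$. Then $G\to F$ in $\mathcal I_d$ as $r,\delta\to0$. It suffices to show that no superposition of two flows lies within one unit of $G$.

Suppose that $\varphi^t\psi^{-t}$ does. Then
$$\|\varphi^t(x)-G_t(\psi^t(x))\|\le1\qquad\text{for all }t\in[0,1]\text{ and all }x.$$
Given $t_0\in[0,5\delta]$ and a point $y$, put $y'=\varphi^{t_0}\psi^{-t_0}(y)$. For $s\in[0,\delta]$, the point $\varphi^s(y')$ is within one unit of $G_{t_0+s}(\psi^s(y))$. Since $G_s=\mathrm{id}$, it is also within one unit of $\psi^s(y')$. Hence
$$\|\psi^s(y')-G_{t_0+s}(\psi^s(y))\|\le2\qquad(0\le s\le\delta).\tag{4}$$

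Call $(y,s)\in B_4\times[0,\delta]$ a *crossing* if $\|\psi^s(y)\|\ge5$. If crossings exist, compactness gives one with minimal $s>0$. Applying (4) with $t_0=2\delta$ gives $\|y'\|\le3$ and $\|\psi^s(y')\|\ge6$. Then $(y',s')$ is a crossing for some $s'<s$, contrary to minimality. So there are no crossings.

In particular $\psi^\delta(0)\in B_5$. Now apply (4) with $y=0$ and $t_0=4\delta$. It gives $\|y'\|\le2$ and $\|\psi^\delta(y')\|\ge6$. Thus $(y',\delta)$ is a crossing, a contradiction. ■

**Proof of Proposition 2:** We use Hilbert's counting argument. Fix $x_0\in Q$ and consider a superposition of $K$ smooth flows. Its Taylor coefficients of degree at most $n$ at $(0,x_0)$ are polynomials in the Taylor coefficients of degree at most $n$ of the vector fields at $x_0$. There are $Kd\binom{n+d}{d}$ of the latter.

The coefficients of the monomials $t^a(x-x_0)^\beta$ with $a\ge1$ and $a+|\beta|\le n$ range over a space of dimension
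$$d\binom{n+d}{d+1}=\frac{n}{d+1}\,d\binom{n+d}{d}.$$
For $n>K(d+1)$, superpositions therefore attain only a Lebesgue null subset of this space. Choose the coefficients of all monomials with $a\ge1$ as independent standard Gaussians. Almost surely, the resulting formal series is attained for no $K$.

By Borel's lemma, such a series is the Taylor series of $t\,u(t,x)$, for some smooth $u$ vanishing when $x$ is outside a compact subset of $Q$. The map $x\mapsto x+t\,u(t,x)$ is a diffeomorphism for $0\le t\le t_0$, if $t_0$ is small. Reparametrize time by a smooth map $[0,1]\to[0,t_0]$ that is the identity near $0$. This gives the required isotopy. ■

## Appendix B. Proofs of the Positive Results

### B.1 Words

**Lemma 9 (Operations on Smoothable Maps)**

*(a) Smoothable homeomorphisms form a group containing all compactly supported $C^1$-diffeomorphisms. Smoothable flows are preserved by linear changes of time and by conjugation by smoothable homeomorphisms. Both classes are preserved by conjugation by $C^\infty$-diffeomorphisms of $\mathbb R^d$.*

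*(b) For compact $S\subset Q$ and $R>0$, there is a $1$-Lipschitz $C^\infty$-diffeomorphism $h$ of $\mathbb R^d$ which is the identity on $S$ and maps $[-R,R]^d$ into $Q$. It commutes with every element of $\mathcal H(S)$.*

*(c) Let $g_i$ be smoothable homeomorphisms, compactly supported in the interiors of the respective cells of a null family. Then $\bigsqcup_i g_i$ is a smoothable homeomorphism. The same holds for flows.*

*(d) A smoothable flow compactly supported in $Q$ is a limit of ReLU flows, locally uniformly in time.*

**Proof:** Part (a) follows from mollification and the continuity of the group operations.

For (b), choose $a>0$ with $S\subset[a,1-a]^d$. Apply in each coordinate a diffeomorphism of $\mathbb R$ which has derivative in $(0,1]$, is the identity on $[a,1-a]$, and maps $[-R,R]$ into $(0,1)$.

Conjugating by $h$ shows that a smoothable map or flow compactly supported in $Q$ has smooth approximants compactly supported in $Q$. The same then holds in the interior of any cell. So finite products of the $g_i$ have smooth approximants supported in the union of the cells. These finite products and their inverses converge uniformly, because the diameters tend to zero. This proves (c).

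For (d), interpolate a smooth vector field compactly supported in $Q$ on a fine triangulation of the cube. The interpolant is a ReLU network vanishing outside the cube, and Grönwall's inequality gives convergence of the flows. ■

Fix $k\ge1$. A **pattern** is a finite sequence $\pi=(i_1,\dots,i_n)$ in $[k]$, of length $|\pi|=n$. A **word** of pattern $\pi$ is a map
$$w(t)=a_0\,\varphi_1^{t_{i_1}}a_1\cdots\varphi_n^{t_{i_n}}a_n\qquad(t\in\mathbb R^k),$$
whose *letters* are smoothable homeomorphisms $a_j$ and smoothable flows $\varphi_j$. A family is **$\pi$-representable on** $T\subset\mathbb R^k$ if it agrees on $T$ with a word of pattern $\pi$.

Multiplying words concatenates their patterns, and inverting a word reverses its pattern. Translating or rescaling the variables preserves the pattern. The constant letters can be collected at the end:
$$w(t)=\prod_{j=1}^n\big(b_j\varphi_j^{t_{i_j}}b_j^{-1}\big)\cdot w(0),\qquad b_j=a_0\cdots a_{j-1}.\tag{5}$$
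If the represented family is supported in a compact set $S\subset Q$, Lemma 9(b) lets us take all letters compactly supported in $Q$.

To prove Theorem 4, it therefore suffices to represent $F$ by a word whose pattern depends only on $k$.

### B.2 A Kolmogorov–Arnold Theorem with Values in Diffeomorphisms

Put $N=2k+3$. Let $\mathcal M_\omega$ be the space of continuous nondecreasing maps $\alpha:\mathbb R\to\mathbb R$ with $\alpha(s+1)=\alpha(s)+\omega$. It is complete in the uniform metric. Set $\omega_0=1$, $\omega_1=\dots=\omega_k=\frac12$ and $\mathcal M=\prod_{i=0}^k\mathcal M_{\omega_i}$.

For $\alpha=(\alpha_0,\dots,\alpha_k)\in\mathcal M$ and $(z,t)\in\mathbb R\times\mathbb R^k$, define
$$y_0=\alpha_0(z),\qquad y_i=\tfrac12y_{i-1}+\alpha_i(y_{i-1}+2t_i)\quad(i\in[k]).\tag{6}$$
Integer translations of $(z,t)$ change each $y_i$ by an integer. Thus $y_k$ induces a continuous map $y^\alpha:\mathbb T^{k+1}\to\mathbb T$, which depends continuously on $\alpha$.

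**Lemma 10 (Inner Functions)** *There are $\alpha^1,\dots,\alpha^N\in\mathcal M$, with each $\alpha^q_0$ strictly increasing, such that the maps $y^q=y^{\alpha^q}$ have the following property. For every $\delta>0$ there are finite families $\mathcal C_1,\dots,\mathcal C_N$ of compact subsets of $\mathbb T^{k+1}$, of diameter at most $\delta$, such that:*

*(i) for each $q$, the sets $y^q(C)$ with $C\in\mathcal C_q$ are pairwise disjoint;*

*(ii) each point lies in $\bigcup\mathcal C_q$ for all but at most $k+1$ values of $q$.*

**Proof:** *Step 1: The families.* Let $n$ be a multiple of $2^{k+1}$ and let $\eta=1/(4Nn)$. For $q\in[N]$ and $m\in\mathbb Z$, put
$$I^q_m=\Big[\frac{m+q/N}{n}+\eta,\ \frac{m+1+q/N}{n}-\eta\Big].$$
Let $\mathcal C_q^n$ consist of the images in $\mathbb T^{k+1}$ of the boxes
$$\{z\in I^q_{m_0},\ 2t_1\in I^q_{m_1},\dots,2t_k\in I^q_{m_k}\}.$$
Their diameters are $O(1/n)$. A real number lies outside $\bigcup_mI_m^q$ for at most one $q$, so (ii) holds.

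The set $\mathcal O_{n,q}$ of those $\alpha$ for which $y^\alpha$ satisfies (i) on $\mathcal C^n_q$ is open. We claim that the distance from any $\alpha\in\mathcal M$ to $\mathcal O_{n,q}$ tends to zero as $n\to\infty$.

*Step 2: Staircase approximants.* Fix $q$ and drop it from the notation. Let $J_m$ be the closed $\eta/2$-neighbourhood of $I_m$. These intervals are pairwise disjoint.

Let $b_{i,m}$ be $\alpha_i(m/n)$ rounded down to the lattice $(2^k/n)\mathbb Z$. This lattice contains $\omega_i$, so $b_{i,m+n}=b_{i,m}+\omega_i$. Consider strictly increasing sequences $(a_{i,m})_{m\in\mathbb Z}$ with
$$a_{i,m+n}=a_{i,m}+\omega_i,\qquad|a_{i,m}-b_{i,m}|<\eta/4.$$
For each $i$ they form an open subset of $\mathbb R^n$. This subset is nonempty, since it contains $(1-\epsilon)b_{i,m}+\epsilon\,m\omega_i/n$ for small $\epsilon>0$.

Let $\alpha_i'$ equal $a_{i,m}$ on $J_m$ and be affine between consecutive intervals. Then $\alpha'\in\mathcal M$, and $\alpha'\to\alpha$ as $n\to\infty$, uniformly over all these choices.

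*Step 3: Separating the boxes.* Define $y_i$ by (6) using $\alpha'$. An *$i$-box* is a box as in Step 1 in the variables $z,t_1,\dots,t_i$. We choose the sequences successively so that:

- $y_i$ is constant on each $i$-box, with value at distance less than $\eta/2$ from $(2^{k-i}/n)\mathbb Z$;
- two $i$-boxes have values congruent modulo $1$ only if they are integer translates of each other.

For $i=0$, any admissible sequence works. Suppose that both properties hold for $i-1$. Let $B$ be an $(i-1)$-box with value $y$, and let $\bar y$ be the nearby lattice point. Then $n\bar y\in\mathbb Z$. If $2t_i\in I_m$, it follows that $y+2t_i\in J_l$, where $l=m+n\bar y$. On this $i$-box we therefore have
$$y_i=y/2+a_{i,l}.$$
This is at distance less than $\eta/2$ from $\bar y/2+b_{i,l}$, which proves the first property.

Consider a second $i$-box, with data $B^*,y^*,m^*,l^*$. The difference of the two values is
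$$\Delta=(y-y^*)/2+a_{i,l}-a_{i,l^*}.$$
If $l\not\equiv l^*\pmod n$, the condition $\Delta\in\mathbb Z$ defines countably many hyperplanes in the space of sequences $(a_{i,m})_m$. We choose the sequence outside all these hyperplanes, for all pairs of boxes.

If $l\equiv l^*\pmod n$, then $a_{i,l}-a_{i,l^*}=(l-l^*)/(2n)\in\frac12\mathbb Z$. So $\Delta\in\mathbb Z$ forces $y-y^*\in\mathbb Z$. By induction, after an integer translation we may assume $B^*=B$. Then $\Delta=(m-m^*)/(2n)$, and $\Delta\in\mathbb Z$ says that the two $i$-boxes are integer translates.

This completes the induction. The case $i=k$ gives $\alpha'\in\mathcal O_{n,q}$ and proves the claim.

*Step 4: Baire's theorem.* For every $n_0$, the set $\bigcup_{n\ge n_0}\prod_q\mathcal O_{n,q}$ is open and dense in $\mathcal M^N$. So is each set $\{\alpha_0^q(a)<\alpha^q_0(b)\}$ with $a<b$ rational. Any point in the intersection of these countably many sets has the required properties. ■

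Fix these maps $y^q$, and put $\lambda=(1+\frac1{4k+4})^{1/2}$.

**Lemma 11 (Linear Superposition with Operator Coefficients)** *Let $E$ be a Banach space. For $q\in[N]$ and $p\in\mathbb T^{k+1}$, let $L_q(p)$ be an invertible operator on $E$ with $\|L_q(p)^{\pm1}\|\le\lambda$. Suppose that $p\mapsto L_q(p)^{\pm1}g(p)$ is continuous whenever $g:\mathbb T^{k+1}\to E$ is continuous.*

*Then for every such $g$ there are continuous maps $u_q:\mathbb T\to E$ with*
$$g(p)=\sum_{q=1}^NL_q(p)\,u_q(y^q(p)),\qquad\|u_q\|_\infty\le4\|g\|_\infty.$$

**Proof:** We may assume $g\neq0$. Put $g_q(p)=L_q(p)^{-1}g(p)$. Take families as in Lemma 10, so fine that $g_q$ oscillates by at most $\|g\|_\infty/(4N\lambda)$ on each $C\in\mathcal C_q$.

Choose points $p_C\in C$. For each $q$, choose continuous functions $\chi_C:\mathbb T\to[0,1]$, $C\in\mathcal C_q$, with disjoint supports and with $\chi_C=1$ on $y^q(C)$. Set
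$$h_q=\frac1N\sum_{C\in\mathcal C_q}\chi_C\,g_q(p_C),\qquad\text{so that}\quad\|h_q\|_\infty\le\frac\lambda N\|g\|_\infty.$$

Consider the terms $g(p)/N-L_q(p)h_q(y^q(p))$. If $p\in\bigcup\mathcal C_q$, the $q$th term has norm at most $\|g\|_\infty/(4N^2)$. There are at most $k+1$ other terms, each of norm at most $(1+\lambda^2)\|g\|_\infty/N$. Summing gives
$$\Big\|g(p)-\sum_qL_q(p)h_q(y^q(p))\Big\|\le\frac{\frac14+(k+1)(1+\lambda^2)}N\|g\|_\infty=\Big(1-\frac1{2N}\Big)\|g\|_\infty.$$
Repeat the construction with the remainder and sum the resulting geometric series. This gives a solution with $\|u_q\|_\infty\le2\lambda\|g\|_\infty\le4\|g\|_\infty$. ■

Now let $d\ge2$ and $D=[-1,1]^{d-1}$. Let $E$ be the Banach space of $C^2$ maps $\mathbb R^{d-1}\to\mathbb R^{d-1}$ vanishing outside $D$. Taylor's formula gives $|v|_1\le2|v|_0/s+s|v|_2/2$ for all $s>0$, and hence Landau's inequality
$$|v|_1\le2\sqrt{|v|_0|v|_2}.\tag{7}$$

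**Lemma 12 (Superposition by Composition)** *There is an $\varepsilon>0$ with the following property. Let $g:\mathbb T^{k+1}\to E$ be continuous, with $|g|_0,|g|_2\le\varepsilon$. There are continuous maps $v_q$ from $\mathbb T$ to the space of $C^1$ maps vanishing outside $D$, with $|v_q|_1\le\frac12$, such that*
$$\mathrm{id}+g(p)=\big(\mathrm{id}+v_1(y^1(p))\big)\circ\cdots\circ\big(\mathrm{id}+v_N(y^N(p))\big)\qquad\text{for all }p.$$

**Proof:** *Step 1: Estimates for compositions.* For a tuple $v=(v_q)$ of continuous maps $\mathbb T\to E$, define
$$\Gamma_N^v=\mathrm{id},\qquad\Gamma^v_{q-1}=(\mathrm{id}+v_q)\circ\Gamma_q^v.$$
Here and below $v_q$ is evaluated at $y^q(p)$, and $p$ is suppressed. Then
$$\Gamma_0^v=\mathrm{id}+\sum_qv_q\circ\Gamma_q^v.\tag{8}$$
If $|v|_1,|w|_1\le\frac12$, these maps are diffeomorphisms supported in $D$. The chain rule gives a constant $C=C(N)\ge1$ such that
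$$|(\Gamma_q^v)^{\pm1}-\mathrm{id}|_j\le C|v|_j\quad(j=1,2),\qquad|\Gamma_q^v-\Gamma_q^w|_0\le C|v-w|_0.\tag{9}$$

Put
$$\Lambda=1+8C,\qquad A_n=\varepsilon\Lambda^{-3n},\qquad B_n=\varepsilon\Lambda^n,$$
where $0<\varepsilon\le1/32$ is so small that
$$(1+16C\varepsilon)^2+16C\varepsilon\le\lambda,\qquad64NC\varepsilon\le\Lambda^{-3}.\tag{10}$$

*Step 2: The induction.* Starting from $v^0=0$, we construct $v^{n+1}=v^n+u^n$. Writing $e^n=\mathrm{id}+g-\Gamma_0^{v^n}$ for the error, we maintain
$$|e^n|_0\le A_n,\quad|e^n|_2\le B_n,\qquad|u^n|_0\le4A_n,\quad|u^n|_2\le4B_n.\tag{11}$$
The bounds on $e^0$ hold by hypothesis. By (7), the bounds on $u^j$ imply $|u^j|_1\le8\varepsilon\Lambda^{-j}$. Once $u^0,\dots,u^{n-1}$ have been constructed, we therefore have
$$|v^n|_1\le16\varepsilon,\qquad|v^n|_2\le8B_{n-1}.\tag{12}$$

Give $E$ the equivalent norm $\|f\|_n=\max(|f|_0/A_n,\,|f|_2/B_n)$, and let $L_q(p)f=f\circ\Gamma_q^{v^n}(p)$. For $\Gamma=(\Gamma_q^{v^n})^{\pm1}$ we have $|f\circ\Gamma|_0=|f|_0$. By (7), (9) and (12),
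$$|f\circ\Gamma|_2\le|f|_2|\Gamma|_1^2+|f|_1|\Gamma|_2\le\big((1+16C\varepsilon)^2+16C\varepsilon\big)B_n\|f\|_n.$$
Thus $\|L_q(p)^{\pm1}\|\le\lambda$ in this norm. The continuity hypothesis of Lemma 11 holds because composition and inversion are continuous in the $C^2$ topology.

Since $\|e^n\|_n\le1$, Lemma 11 provides $u^n$ satisfying (11) and
$$\sum_qu^n_q\circ\Gamma_q^{v^n}=e^n.$$
By (8), the new error is
$$e^{n+1}=-\sum_q\big(v_q^{n+1}\circ\Gamma_q^{v^{n+1}}-v_q^{n+1}\circ\Gamma_q^{v^n}\big).$$
Using (9), (10) and (12) for $n+1$, we obtain
$$|e^{n+1}|_0\le N\cdot16\varepsilon\cdot4CA_n\le A_{n+1}.$$
Directly from the definition of the error,
$$|e^{n+1}|_2\le|g|_2+C|v^{n+1}|_2\le\varepsilon+8CB_n\le B_{n+1}.$$
This closes the induction.

*Step 3: Convergence.* The series $\sum_nu^n$ converges in $C^1$, uniformly on $\mathbb T$. Its sum $v$ satisfies $|v|_1\le16\varepsilon\le\frac12$. Since $|e^n|_0\to0$, we have $\Gamma_0^v=\mathrm{id}+g$. ■

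### B.3 Families Near the Identity

**Proposition 13 (Local Representation)** *There is a pattern $\pi_*$ of length $8k(2k+3)$, depending only on $k$, with the following property. For every $d\ge2$ there is an $\varepsilon_0>0$ such that every continuous $2\mathbb Z^k$-periodic family $G:\mathbb R^k\to\mathrm{Diff}^2([-1,1]^d)$ with $\sup_t\|G_t-\mathrm{id}\|_{C^2}\le\varepsilon_0$ is $\pi_*$-representable on $\mathbb R^k$.*

**Proof:** After rescaling $t$, we may assume that $G$ is $\mathbb Z^k$-periodic.

*Step 1: Reduction to families preserving a coordinate.* Let $G_t'(x)$ have the first $d-1$ coordinates of $G_t(x)$ and last coordinate $x_d$. For small $\varepsilon_0$ this is a diffeomorphism, and $G_t''=G_t(G'_t)^{-1}$ preserves $x_1$. Both families are continuous, periodic, supported in $[-1,1]^d$ and $O(\varepsilon_0)$-close to the identity in $C^2$.

After permuting coordinates, it suffices to represent a small family preserving $x_d$ with a fixed pattern of length $4kN$.

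*Step 2: A solid torus.* Choose a smooth embedding $\iota:\mathbb T\times(-3,3)^{d-1}\to\mathbb R^d$ with $\iota(z,w)=(w,8z)$ for $|z|\le\frac14$. A tubular neighbourhood of a large planar loop with a straight segment provides one. We work in these coordinates and extend all maps by the identity.

The family now has the form $(z,w)\mapsto(z,w+g(z,t)(w))$. For small $\varepsilon_0$, the map $g$ satisfies the hypotheses of Lemma 12. With the maps $v_q$ of that lemma, put
$$W_q(z,w)=\big(z,\ w+v_q(z)(w)\big).$$
This is a homeomorphism supported in $\mathbb T\times D$. It is smoothable, since mollification preserves the bound $\|D_wv_q\|\le\frac12$.

*Step 3: The inner functions are words.* Put $c_i^q(s)=s/2+\alpha_i^q(s)$ and $R^s(z)=z+s$. The maps $\alpha^q_0$ and $c_i^q$ are lifts of orientation-preserving circle homeomorphisms. Recursion (6) reads $y_i=c_i^q(y_{i-1}+2t_i)-t_i$, so
$$y^q(\cdot,t)=\big(R^{-t_k}c^q_kR^{2t_k}\big)\cdots\big(R^{-t_1}c^q_1R^{2t_1}\big)\,\alpha^q_0.\tag{13}$$

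Choose a smooth compactly supported $\chi:(-3,3)^{d-1}\to[0,1]$ equal to $1$ on $D$. Replace each circle map $c$ in (13) by
$$(z,w)\mapsto\big(z+\chi(w)(c(z)-z),\ w\big).$$
The rotations become smooth flows. The other factors become smoothable homeomorphisms, as one sees by mollifying $c$. We obtain a word $U_q(t)$ of length $2k$ which preserves $w$, and which sends $(z,w)$ to $(y^q(z,t),w)$ when $w\in D$.

Consequently
$$U_q(t)^{-1}W_qU_q(t):(z,w)\longmapsto\big(z,\ w+v_q(y^q(z,t))(w)\big).$$
For $w\in D$ this holds because $W_q$ preserves $\mathbb T\times D$. For $w\notin D$, both sides fix $(z,w)$. By Lemma 12, the product of these $N$ words of length $4k$ is the given family. ■

### B.4 Gluing Local Representations

We first construct an auxiliary flow. Write $x=(x_1,x')$. On the slab $|x_1|<1$, use the coordinates $x_1$ and $\xi=x'/(1-x_1^2)$. Let $\beta(\xi)$ be smooth, positive for $\|\xi\|<1$ and zero elsewhere. When $d=1$, omit $\xi$ and take $\beta=1$. In these coordinates, consider the vector field
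$$c\,e^{-1/(1-x_1^2)}\beta(\xi)\,\partial_{x_1},\qquad c>0.$$
Because of the exponential factor, it extends by zero to a smooth vector field on $\mathbb R^d$.

Its flow $\mu$ is the identity outside $O=\{|x_1|<1,\ \|\xi\|<1\}\subset[-1,1]^d$. On $O$, put
$$\theta=\frac1{c\,\beta(\xi)}\int_0^{x_1}e^{1/(1-s^2)}\,ds.$$
The coordinates $(\theta,\xi)$ identify $O$ with $\mathbb R\times\{\|\xi\|<1\}$, and $\mu^r(\theta,\xi)=(\theta+r,\xi)$.

When $d\ge2$, we fix $c$ so small that $\|\mu^r-\mathrm{id}\|_{C^2}\le\varepsilon_0$ for $|r|\le1$. When $d=1$, we take $c=1$. A **model flow** is a conjugate of $\mu$ by an invertible affine map.

**Lemma 14 (Model Flows)**

*(a) For every closed cube $P$ and every $\ell>0$, there is a model flow $\tau$ such that $(\tau^{i\ell}(P))_{i\in\mathbb Z}$ is a null family.*

*(b) Let $d\ge2$, let $\tau$ be a model flow, and let $\gamma:\mathbb R^k\to[-1,1]$ be continuous and $2\mathbb Z^k$-periodic. Then $t\mapsto\tau^{\gamma(t)}$ is $\pi_*$-representable on $\mathbb R^k$.*

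**Proof:** For (a), map $P$ affinely into $O\cap\{|\theta|<\ell/2\}$. Its translates are then pairwise disjoint. Moreover, $\mu^r$ converges to the point $(\pm1,0)$ as $r\to\pm\infty$, uniformly on compact subsets of $O$. Part (b) follows from Proposition 13 by conjugation. ■

Fix a model flow $\sigma$ for which $(\sigma^n(\overline Q))_{n\in\mathbb Z}$ is a null family. Fix also a closed cube $P$ whose interior contains the support of $\sigma$. Following Anderson and Mather, define
$$\widehat g=\bigsqcup_{n\ge0}\sigma^ng\sigma^{-n}\qquad(g\in\mathcal H(\overline Q)).$$
This is a homomorphism into $\mathcal H(P)$. It is continuous, because all but finitely many of the cells are small. The map $\sigma^1\widehat g\,\sigma^{-1}$ is the same product taken over $n\ge1$, so
$$g=\widehat g\,\sigma^1\,\widehat g^{-1}\sigma^{-1}.$$
Hence, whenever $s_0+\dots+s_m=1$,
$$g=\prod_{j=0}^m\big(\widehat g\,\sigma^{s_j}\widehat g^{-1}\big)\cdot\sigma^{-1}.\tag{14}$$
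The $j$th factor does not depend on $g$ when $s_j=0$. This allows us to use partitions of unity inside the group.

**Lemma 15 (Gluing)** *Let $S\subset Q$ be compact, let $T\subset\mathbb R^k$, and let $F:T\to\mathcal H(S)$. Let $s_0,\dots,s_m:T\to[0,1]$ sum to $1$. Let $\tau$ be a model flow such that $(\tau^{i\ell}(P))_{i\in\mathbb Z}$ is a null family. Suppose that for each $j$ there are sets $T_{j,i}\subset T$, $i\in\mathbb Z$, covering $\{s_j>0\}$, and a function $\gamma_j:T\to\mathbb R$, such that:*

*(i) $F$ is $\pi$-representable on each $T_{j,i}$, and $\gamma_j=i\ell$ there;*

*(ii) $\sigma^{s_j}$ is $\pi'$-representable on $T$, and $\tau^{\gamma_j}$ is $\pi''$-representable on $T$.*

*Then $F$ is representable on $T$ with a pattern depending only on $m,\pi,\pi',\pi''$, of length*
$$(m+1)\big(2|\pi|+|\pi'|+4|\pi''|\big).$$

**Proof:** Choose words $w_{j,i}$ of pattern $\pi$ representing $F$ on $T_{j,i}$, with letters compactly supported in $Q$. Use trivial letters when $T_{j,i}$ is empty. Put
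$$W_j(t)=\bigsqcup_i\tau^{i\ell}\,\widehat{w_{j,i}(t)}\,\tau^{-i\ell},\qquad H_j(t)=\tau^{-\gamma_j(t)}\,W_j(t)\,\tau^{\gamma_j(t)}.$$
Both $g\mapsto\widehat g$ and $\bigsqcup$ respect composition, so they can be applied letter by letter. By two applications of Lemma 9(c), $W_j$ is a word of pattern $\pi$.

We claim that, for every $t\in T$,
$$H_j(t)\,\sigma^{s_j(t)}H_j(t)^{-1}=\widehat{F_t}\,\sigma^{s_j(t)}\widehat{F_t}^{-1}.$$
If $s_j(t)=0$, both sides are the identity. Otherwise $t\in T_{j,i}$ for some $i$. Then $H_j(t)$ preserves $P$ and agrees with $\widehat{F_t}$ there. Since $\sigma$ is supported in $P$, the claim follows.

Now (14) gives
$$F_t=\prod_{j=0}^m\big(H_j(t)\,\sigma^{s_j(t)}H_j(t)^{-1}\big)\cdot\sigma^{-1}.$$
Substituting the words from (ii) yields a word of the stated length. ■

### B.5 The Exact Theorems

**Proof of Theorems 3 and 4:** We show that every continuous family in $\mathrm{Diff}^2(S)$ is representable, without assuming $F_0=\mathrm{id}$.

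*Step 1: The domain $[0,1]^k$.* Continuous maps on $[0,1]^k$ extend by reflection to continuous $2\mathbb Z^k$-periodic maps. Proposition 13 and Lemma 14(b) therefore apply to them.

Choose $n$ so large that
$$\|F_{t'}^{-1}F_t-\mathrm{id}\|_{C^2}\le\varepsilon_0\qquad\text{whenever }\|t-t'\|_\infty\le1/n.$$
Then $F$ is $\pi_*$-representable on every closed box $B\subset[0,1]^k$ with sides at most $1/n$. Indeed, fix $t'\in B$, let $r$ be the nearest-point projection onto $B$, and apply Proposition 13 to $t\mapsto F_{t'}^{-1}F_{r(t)}$. Then multiply by the constant letter $F_{t'}$.

For $j=0,\dots,k$, let
$$\mathcal U_j=\Big\{t\in[0,1]^k:\ nt_l\notin\mathbb Z+\tfrac j{k+1}\ \text{ for all }l\in[k]\Big\}.$$
Each coordinate of $t$ excludes at most one $j$, so these relatively open sets cover $[0,1]^k$. Take a continuous partition of unity with $\operatorname{supp}s_j\subset\mathcal U_j$.

The components of $\mathcal U_j$ are boxes with sides at most $1/n$. They divide $\operatorname{supp}s_j$ into finitely many disjoint compact sets $T_{j,1},T_{j,2},\dots$. Choose $\ell>0$ such that $i\ell\le1$ for every index that occurs, and choose $\tau$ by Lemma 14(a). By Tietze's theorem there are continuous $\gamma_j:[0,1]^k\to[0,1]$ equal to $i\ell$ on $T_{j,i}$.

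By Lemma 14(b), Lemma 15 applies with $m=k$ and $\pi=\pi'=\pi''=\pi_*$. It yields a pattern $\pi_0$, depending only on $k$, of length
$$7(k+1)|\pi_*|=56k(k+1)(2k+3).$$

*Step 2: Unbounded parameters.* Suppose that $j<k$ and that every continuous family on $\mathbb R^j\times[0,1]^{k-j}$ is $\pi_j$-representable. Let $F$ be defined on $T=\mathbb R^{j+1}\times[0,1]^{k-j-1}$, and write $u=t_{j+1}$. For $a\in\{0,1\}$ and $i\in\mathbb Z$, put
$$T_{a,i}=\{t\in T:\ |u-i-a/2|\le1/3\}.$$
By translating $u$, we see that $F$ is $\pi_j$-representable on each $T_{a,i}$.

Choose a continuous $1$-periodic partition of unity $s_0(u)+s_1(u)=1$ such that $s_a$ vanishes outside $\bigcup_iT_{a,i}$. Let $\gamma_a(u)$ equal $i$ on $T_{a,i}$ and be affine in the gaps. Then $\gamma_a(u)-u$ is continuous, $1$-periodic and bounded by $1$ in absolute value.

Take $\tau$ from Lemma 14(a) with $\ell=1$. By Lemma 14(b), each $\sigma^{s_a}$ is $\pi_*$-representable, and
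$$\tau^{\gamma_a(u)}=\tau^u\,\tau^{\gamma_a(u)-u}$$
is representable with a fixed pattern of length $|\pi_*|+1$. Lemma 15 gives a pattern $\pi_{j+1}$, depending only on $k$ and $j$, with
$$|\pi_{j+1}|=2\big(2|\pi_j|+5|\pi_*|+4\big).$$
After $k$ steps the domain is $\mathbb R^k$.

*Step 3: Conclusion.* If $F_0=\mathrm{id}$, then (5) and Lemma 9(b) turn the representing word into (3). For $k=1$ we have $|\pi_*|=40$, $|\pi_0|=560$ and $|\pi_1|=2648$. ■

### B.6 Ten Neural ODEs

For approximation, a prescribed running time costs only two flows. In this subsection $k=1$ and $d\ge1$.

**Lemma 16 (Approximate Running Times)** *Let $\tau$ be a model flow, let $\gamma:[0,1]\to\mathbb R$ be smooth, and let $\varepsilon>0$. There are $M>0$ and a smooth diffeomorphism $a$, supported in the support of $\tau$, such that*
$$\sup_{t\in[0,1]}d_\infty\big(\tau^{-Mt}a\,\tau^{Mt},\ \tau^{\gamma(t)}\big)\le\varepsilon.$$

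**Proof:** We may assume $\tau=\mu$. Extend $\gamma$ to a compactly supported smooth function on $\mathbb R$. Since $\mu$ fixes the complement of $O$, there is a compact set $C\subset O$ such that
$$\|\mu^r(x)-x\|\le\varepsilon/2\qquad\text{for }x\notin C\text{ and }|r|\le\sup|\gamma|.$$
Choose a smooth function $\kappa(\xi)$ with values in $[0,1]$, compactly supported in $\{\|\xi\|<1\}$ and equal to $1$ on the projection of $C$.

For $M>\sup|\gamma'|$, the map
$$a(\theta,\xi)=\big(\theta+\kappa(\xi)\gamma(\theta/M),\ \xi\big)$$
is a smooth diffeomorphism compactly supported in $O$, and
$$\mu^{-Mt}a\,\mu^{Mt}(\theta,\xi)=\big(\theta+\kappa(\xi)\gamma(t+\theta/M),\ \xi\big).$$
Outside $C$, this map and $\mu^{\gamma(t)}$ both move points by at most $\varepsilon/2$. On $C$ the coordinate $\theta$ is bounded and $\kappa=1$, so their distance tends to zero uniformly as $M\to\infty$. ■

**Proof of Theorem 5:** ReLU flows have smooth approximants supported in a fixed larger cube, so (ii) implies (i).

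Assume (i). Conjugate $F$ by a homothety about the centre of the cube, with ratio slightly less than $1$. This changes $F$ by an arbitrarily small amount, so we may assume that $F$ is supported in a compact set $S\subset Q$.

*Step 1: Five prescribed running times.* Fix $n\ge1$, and put
$$J_i=\Big[\frac{i-2/3}n,\ \frac{i+2/3}n\Big]\qquad(i=0,\dots,n).$$
The interiors of these intervals cover $[0,1]$, and intervals whose indices have the same parity are disjoint. Choose a smooth partition of unity $s_0+s_1=1$ on $[0,1]$ such that $s_j$ vanishes outside the intervals $J_i$ with $i\equiv j\pmod2$.

By Lemma 14(a), choose a model flow $\tau$ such that $(\tau^i(P))_{i\in\mathbb Z}$ is a null family. Choose an integer $\ell$ so large that $\operatorname{diam}\tau^{i\ell}(P)\le1/n$ for all $i\ne0$. Let $\gamma_j$ be smooth and equal to $i\ell$ on $J_i$ whenever $i\equiv j\pmod 2$. Define flows
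$$\zeta_i^r=\widehat{F_{i/n}}\,\sigma^r\,\widehat{F_{i/n}}^{-1},\qquad\psi_j^r=\bigsqcup_{i\equiv j\ (\mathrm{mod}\ 2)}\tau^{i\ell}\zeta_i^r\tau^{-i\ell},$$
and put
$$\Omega_j(t)=\tau^{-\gamma_j(t)}\,\psi_j^{s_j(t)}\,\tau^{\gamma_j(t)}.$$

If $s_j(t)=0$, then $\Omega_j(t)=\mathrm{id}$. Otherwise $t\in J_i$ for some $i\equiv j\pmod 2$. In that case $\Omega_j(t)$ equals $\zeta_i^{s_j(t)}$ on $P$ and moves every other point by at most $1/n$. The map $(t,s)\mapsto\widehat{F_t}\sigma^s\widehat{F_t}^{-1}$ is uniformly continuous on $[0,1]^2$, so
$$\sup_td_\infty\Big(\Omega_j(t),\ \widehat{F_t}\,\sigma^{s_j(t)}\widehat{F_t}^{-1}\Big)\longrightarrow0\qquad(n\to\infty).$$
The image of that map is also an equicontinuous family. By (14), it follows that
$$\Omega_0\Omega_1\sigma^{-1}=\tau^{-\gamma_0}\,\psi_0^{s_0}\,\tau^{\gamma_0-\gamma_1}\,\psi_1^{s_1}\,\tau^{\gamma_1}\,\sigma^{-1}\tag{15}$$
converges to $F$, uniformly in $t$ and $x$.

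*Step 2: Ten flows.* Fix a large $n$. By Lemma 16, each of the three factors of (15) involving $\tau$ is a uniform limit of words of length two.

The same holds for $\psi_j^{s_j}$. To see this, approximate $\sigma^{s_j}$ by Lemma 16 and substitute the resulting word into each $\zeta_i^{s_j}$. The finite disjoint product is again a word of length two, by Lemma 9(c).

Thus $F$ is a uniform limit of words $w$ of length ten. Since $w(0)\to\mathrm{id}$, the words $w(t)w(0)^{-1}$ also converge to $F$. By (5), they are superpositions of ten smoothable flows.

Conjugate each superposition by a map $h$ from Lemma 9(b). This moves its flows into $Q$ and leaves $F$ unchanged. It does not increase the error, because $h$ is $1$-Lipschitz. Lemma 9(d) now gives (ii).

*Step 3: The case $d\neq4$.* Let $g\in\mathcal H(\overline Q)$. By Alexander's trick, $\widehat g$ is isotopic to the identity on $S^d=\mathbb R^d\cup\{\infty\}$. The smoothing theorem gives diffeomorphisms $f_n$ of $S^d$ converging uniformly to $\widehat g$.

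The diffeomorphisms $f_n\sigma^1f_n^{-1}\sigma^{-1}$ then converge to $g$. They are supported in $f_n(P)\cup P$, which lies in a fixed compact subset of $\mathbb R^d$ for large $n$. Hence $g$ is smoothable, and (i) holds for every isotopy. ■

## Appendix C. Proofs of Corollaries

**Proof of Corollary 6:** The first and second variational equations show that $(s,c)\mapsto F_{(s,c)}$ is continuous into $\mathrm{Diff}^2(S)$. Since $F_{(0,0)}=\mathrm{id}$, Theorem 4 applies. The approximation statement follows from Lemma 9(d). ■

**Proof of Corollary 7:** We use the construction of Moser (1965). The function $\partial_t\rho_t$ has integral zero and is supported in a fixed compact subset of $Q$. The compactly supported Poincaré lemma gives vector fields $u_t$, jointly smooth and supported in a fixed compact subset of $Q$, with $\operatorname{div}u_t=-\partial_t\rho_t$.

The field $V_t=u_t/\rho_t$ satisfies the continuity equation $\partial_t\rho_t+\operatorname{div}(\rho_tV_t)=0$. Its solution map therefore pushes $\rho_0$ forward to $\rho_t$. Apply Theorem 3 to this solution map. ■

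**Proof of Corollary 8:** The path $F_t$ is the product, in decreasing order of $i\in[n]$, of the paths $F_{it/n}F_{(i-1)t/n}^{-1}$. These start at the identity and are uniformly $C^1$-close to it for large $n$. So we may assume that $F_t(x)=\exp_x\xi_t(x)$, for a Riemannian exponential map and $C^2$ vector fields $\xi_t$ that are small in $C^1$, with $\xi_0=0$.

Let $\chi_1,\dots,\chi_m$ be a fixed smooth partition of unity, each member compactly supported in an open coordinate cube. Put
$$H_{j,t}(x)=\exp_x\big((\chi_1+\dots+\chi_j)(x)\,\xi_t(x)\big),\qquad H_{0,t}=\mathrm{id}.$$
These maps are $C^2$-diffeomorphisms, and $F_t=\prod_{j=1}^mH_{j-1,t}^{-1}H_{j,t}$. The $j$th factor starts at the identity and is supported in $\operatorname{supp}\chi_j$. Apply Theorem 3 to each factor in its coordinate cube, and extend the resulting flows by the identity. ■
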